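# Informativity of Random Finite-Alphabet Signals at the Minimal Length: Multiple Inputs, Multiple Experiments, and Long Horizons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Practical test signals take finitely many values, so genericity arguments do not show that they are informative. We consider $p$ experiments with $m$ inputs. The input samples are independent, lie in a fixed finite alphabet, and take no value with probability above a fixed $\theta<1$. We prove that at the minimal total length such signals are collectively persistently exciting of order $L$ with probability tending to one as $mL\to\infty$, uniformly in $m$, $p$ and the individual lengths. We then fix a controllable plant of order $n$ with controllability index $\nu$, and a finite set of initial states. As $L\to\infty$, the rank condition of Willems' fundamental lemma holds with probability tending to one if the experiments supply $c_1,\dots,c_p$ data columns with $\sum_j c_j\ge n+mL$ and $\sum_j\max(c_j-\nu,0)\to\infty$. Both conditions are necessary for such a guarantee over all alphabets and initial states. The results are asymptotic, and no rate is claimed.

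## 1 Introduction

Willems' fundamental lemma represents all trajectories of length $L$ of a controllable plant by one data matrix (Willems et al., 2005). For a plant with $n$ states and $m$ inputs, the underlying input-state matrix must have rank $n+mL$. Persistency of excitation (PE) of order $n+L$ guarantees this, and so does its collective version for several experiments (van Waarde et al., 2020).

Cao and Wang (2025) distinguish mosaic, cumulative and hybrid collective excitation, and construct signals that attain each condition at the minimal length. Their signals contain carefully placed zeros. One of their motivations is that segments of standard binary test signals, placed side by side, need not give full rank. This leads us to ask whether short experiments need such a construction, or whether tossing a coin for every sample is enough.

Earlier work approaches this question from several sides. PE is necessary if a single input must work for all controllable plants and initial states (Shakouri et al., 2025). Online designs use fewer samples, but choose the inputs from measurements (van Waarde, 2022; Camlibel et al., 2024). Inputs with a density attain the generic rank almost surely; see Boullé et al. (2026) for a general law of this kind. For a finite alphabet, however, we need a large discrete random matrix to be nonsingular. For independent entries this is the theorem of Komlós (1967), sharpened by Tikhomirov (2020). Scalar Hankel matrices over finite fields were studied by Daykin (1960) and Elkies (2002). These results do not cover mosaic matrices or matrices that contain the response of a plant.

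For independent, nondegenerate samples from a fixed finite alphabet, our contributions are as follows.

- Mosaic excitation holds at the minimal length with probability tending to one as $mL\to\infty$, however the samples are divided among channels and experiments.
- For a fixed plant and $L\to\infty$, we determine exactly which experiment lengths guarantee the fundamental lemma with probability tending to one. The least possible number of columns, $n+mL$, is attained in open loop.

The proof follows a random walk on lattices over a field of Laurent series. Such modules are familiar from matrix Padé approximation (Beckermann and Labahn, 1994). We show that exchanging two input histories with nearby lattices has the same effect as changing the last few samples. This is a discrete form of the exponential drift of Benoist and Quint (2011), which Simmons and Weiss (2019) applied to self-similar measures; see also Bénard et al. (2024). Conditioning to make small displacements independent appears in Kittle and Kogler (2024). We borrow these ideas but use no theorem from these papers. With several inputs or experiments, the resulting changes may be confined to a proper subspace. Section 5.3 overcomes this obstacle.

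Section 2 describes the setting, and Section 3 states the results. Sections 4 and 5 contain the proof, with three lemmas deferred to the Appendix. Section 6 gives an example, and Section 7 concludes.

## 2 Preliminaries

### 2.1 Notation

We write $x_+=\max(x,0)$, and $\ker$ and $\operatorname{leftker}$ for the right and left kernels. For a prime $q$, $\mathbb F_q$ is the field with $q$ elements. For a Laurent series $F$ with scalar or matrix coefficients, $[t^i]F$ is the coefficient of $t^i$, and $\operatorname{val}F$ is the least $i$ with $[t^i]F\neq0$. A random variable is *$\theta$-diffuse* if none of its values has probability greater than $\theta$.

### 2.2 Data from Multiple Experiments

Consider the controllable plant
$$x(\tau+1)=Ax(\tau)+Bu(\tau),\qquad x(\tau)\in\mathbb R^n,\quad u(\tau)\in\mathbb R^m .$$
Its controllability index $\nu$ is the least integer such that $[B\ AB\ \cdots\ A^{\nu-1}B]$ has rank $n$.

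A *design* consists of a horizon $L$ and lengths $T_1,\dots,T_p\ge L$. Experiment $j$ supplies the $c_j=T_j-L+1$ columns
$$\operatorname{col}\big(x_j(\tau),u_j(\tau),\dots,u_j(\tau+L-1)\big),\qquad 0\le\tau<c_j .$$
Let $M$ be the matrix of all these columns. It has $n$ *state rows* and $mL$ *input rows*. The input rows form the mosaic Hankel matrix. The inputs are *mosaic collectively persistently exciting* (MCPE) of order $L$ if these rows are independent. If
$$\operatorname{rank}M=n+mL,\tag{1}$$
then every input-state trajectory of length $L$ is a linear combination of measured ones. We allow $n=\nu=0$, in which case (1) is the MCPE condition.

**Assumption 1.** The scalar input samples of all experiments are independent and $\theta$-diffuse, with values in $\mathcal A$. Here $\theta<1$ and the finite set $\mathcal A\subset\mathbb R$ are fixed.

The samples need not be identically distributed.

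**Example 1.** Let $n\ge1$, let all initial states be zero, and let the samples be uniform on $\{0,1\}$. With probability $2^{-m\sum_j(c_j-\nu)_+}$, we have $u_j(\tau)=0$ for all $j$ and all $\tau<c_j-\nu$. All states in $M$ then lie in the proper subspace $\operatorname{im}[B\ \cdots\ A^{\nu-2}B]$, so (1) fails.

Thus (1) can fail because there are too few columns, or because the experiments are too short to move the state. We show that for long horizons there is no other obstacle.

## 3 Informativity at the Minimal Length

### 3.1 Main Results

**Theorem 1.** *Under Assumption 1, for every $\varepsilon>0$ there is $N_0=N_0(\mathcal A,\theta,\varepsilon)$ with the following property. For every $m$ and every design with*
$$mL\ge N_0,\qquad \sum_jT_j\ge mL+p(L-1),$$
*the inputs are MCPE of order $L$ with probability at least $1-\varepsilon$.*

The second inequality says only that there are at least as many columns as input rows.

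**Theorem 2.** *Fix a controllable real pair $(A,B)$ with $n\ge1$. For a sequence of designs with $L\to\infty$, in which $p$ may vary, the following are equivalent.*

1) *For every $\mathcal A$, $\theta$ and finite set $\mathcal X\subset\mathbb R^n$, all inputs satisfying Assumption 1, and all deterministic initial states in $\mathcal X$, the probability of (1) tends to one.*

2) *Eventually $\sum_jc_j\ge n+mL$, and $\sum_j(c_j-\nu)_+\to\infty$.*

For bounded $p$, the second requirement in 2) follows from the first.

The cumulative and hybrid matrices of Cao and Wang (2025) replace a group of equally long experiments by their weighted sum.

**Corollary 1.** *Let Assumption 1 hold, and fix $p$ and nonzero real weights. Cumulative and hybrid Hankel matrices with at least $mL$ columns have full row rank with probability tending to one as $mL\to\infty$. For a fixed controllable plant and fixed initial states, the same holds as $L\to\infty$ for the corresponding input-state matrices with at least $n+mL$ columns.*

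**Proof.** A weighted sum of trajectories is a trajectory. Its input samples are independent and $\theta$-diffuse, and they lie in a fixed finite set. Apply Theorems 1 and 2. ∎

**Remark 1.** MCPE of order $n+L$ with $p$ signals needs $m(n+L)+p(n+L-1)$ samples. Theorem 2 needs $n(m+p-1)$ fewer, and no input satisfies (1) with fewer still. This is consistent with Shakouri et al. (2025), because our plant and initial states are fixed before the input is drawn.

### 3.2 Passage to a Finite Field

Both theorems follow from a statement over $\mathbb F_q$.

**Theorem 3.** *Fix $n\ge0$, $\theta<1$ and $\varepsilon>0$. For every sufficiently large prime $q$ the following holds. Consider any sequence of controllable plants of order $n$ over $\mathbb F_q$, initial states, designs, and independent $\theta$-diffuse samples in $\mathbb F_q$, such that*
$$N:=\sum_jc_j=n+mL\to\infty,\qquad \sum_j(c_j-\nu)_+\to\infty .$$
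*Then $\limsup\mathbb P(\det M=0)\le\varepsilon$.*

**Proof of Theorems 1 and 2.** Counting columns and Example 1 give 1) ⇒ 2).

For the converse, we first make $M$ square. Keep experiments in order of decreasing length, and truncate the last one kept, so that $N=n+mL$ columns remain. The sum $\sum_j(c_j-\nu)_+$ is then either unchanged or at least $(N-\nu)/(\nu+1)$, so it still diverges.

We use Theorem 1.1 of Vu et al. (2011). Given a finitely generated subring of $\mathbb R$ and finitely many of its nonzero elements, there are infinitely many primes $q$ for which a homomorphism to $\mathbb F_q$ keeps these elements nonzero. Take the ring generated by $\mathcal A$ and the entries of $A$, $B$ and the vectors in $\mathcal X$. Keep nonzero all differences of distinct letters and one nonzero $n\times n$ minor of $[B\ \cdots\ A^{\nu-1}B]$.

The reduced samples are $\theta$-diffuse, and the reduced plant is controllable with index at most $\nu$. If $\det M=0$, then its reduction vanishes. Theorem 3 therefore gives $\limsup\mathbb P(\det M=0)\le\varepsilon$ for every $\varepsilon>0$.

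For $n=0$ this argument applies to every sequence with $mL\to\infty$, which proves Theorem 1. ∎

## 4 Reduction to a Few Long Experiments

From now on we work over $\mathbb F=\mathbb F_q$, along a sequence as in Theorem 3. In this section, $C$ denotes constants depending only on $n$ and $\theta$.

### 4.1 Elementary Rank Estimates

The first lemma is a form of the argument of Odlyzko (1988).

**Lemma 1.** *Let $S$ be an affine space of dimension $D$, and let $z_1,\dots,z_R$ be independent and $\theta$-diffuse. Suppose that $\varphi_i(f;z_1,\dots,z_{i-1})$ is affine in $f$. The equations $z_i=\varphi_i$, $1\le i\le R$, have a solution $f\in S$ with probability at most $\theta^{R-D}$.*

**Proof.** If $\varphi_1$ is constant on $S$, the first equation holds with probability at most $\theta$. Otherwise it lowers the dimension by one. Use induction on $R$. ∎

We count time backward from the end of each experiment. The *depth* of the sample $u_j(\tau)$ is $T_j-\tau$, and that of column $\tau$ of experiment $j$ is $c_j-1-\tau$. The blocks of input rows have depths $L-1,\dots,0$, and the state rows have depth $L$.

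An entry with row depth $\alpha$ and column depth $\beta$ depends only on samples of depth at least $\alpha+\beta+1$. In an input row, it is a sample of exactly this depth. Order the rows and the columns by decreasing depth. Then:

> (F) The sample at a position in an input row influences no other entry that lies weakly above and weakly to the left of that position.

A *corner* is an upper left submatrix containing the state rows. We write $M[\alpha,\beta]$ for the corner with row depths at least $\alpha$ and column depths at least $\beta$.

**Lemma 2.** *Let $M'$ be an $N_1\times N_2$ corner of the matrix of any design, with $c_j'$ columns from experiment $j$. Let $S$ be a fixed subspace of the appropriate space.*

1) $\mathbb P(S\cap\ker M'\ne0)\le C\theta^{N_1-\dim S}$.

2) $\mathbb P(S\cap\operatorname{leftker}M'\ne0\text{ and the state rows of }M'\text{ are independent})\le C\theta^{N_2-\dim S}$.

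3) *The state rows of $M'$ are dependent with probability at most $q^n\theta^{\sum_j(c_j'-\nu)_+}$.*

**Proof.** Normalize each nonzero vector of $S$ so that its last nonzero coordinate is one. Grouped by the position of this coordinate, these vectors form affine spaces of dimensions $0,\dots,\dim S-1$.

For 1), fix one such space and condition on all samples except the $N_1-n$ in the corresponding column. By (F), Lemma 1 applies to the equations given by the input rows. Now sum over the dimensions.

For 2), the last nonzero coordinate must belong to an input row, and the transposed argument applies.

For 3), fix a row vector $\eta\ne0$, and let $l\le\nu$ be least with $\eta A^{l-1}B\ne0$. For $\tau\ge l$, the value $\eta x_j(\tau)$ depends nontrivially on $u_j(\tau-l)$ and on no later input. So $\eta$ annihilates all states in $M'$ with probability at most $\theta^{\sum_j(c_j'-l)_+}$. Take a union bound over $\eta$. ∎

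Let $\chi(x)=\exp(2\pi\mathrm ix/q)$, and let $\|\cdot\|$ be the distance to the nearest integer. If $z'$ is an independent copy of an $\mathbb F$-valued variable $z$, then
$$|\mathbb E\chi(z)|^2=\mathbb E\cos\frac{2\pi(z-z')}q\le e^{-8\mathbb E\|(z-z')/q\|^2}\le e^{-8\mathbb P(z\ne z')/q^2}.\tag{2}$$
The next estimate is standard; the method is due to Halász (1977).

**Lemma 3.** *A linear form with $w$ nonzero coefficients in independent $\theta$-diffuse variables $z_i$ takes any given value with probability at most $1/q+C/\sqrt w$.*

**Proof.** Fourier inversion and Hölder's inequality give the bound $1/q+\max_iq^{-1}\sum_{x\ne0}|\mathbb E\chi(xz_i)|^w$. By (2) and Jensen's inequality,
$$|\mathbb E\chi(xz_i)|^w\le\mathbb E\big[e^{-4(1-\theta)w\|x(z_i-z_i')/q\|^2}\,\big|\,z_i\ne z_i'\big].$$
The normalized sum over $x\neq0$ is therefore at most $\int_{\mathbb R}e^{-4(1-\theta)wy^2}dy$. ∎

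### 4.2 Many Experiments and Short Experiments

**Lemma 4.** *There is $p_0=p_0(n,\theta,\varepsilon)$ such that $\limsup\mathbb P(\det M=0)\le\varepsilon$ whenever $q\ge p_0$ and $\max(m,p)\ge p_0$ along the sequence.*

**Proof.** Suppose $p\ge p_0$. Let $M_i$ be $M$ without its last $i$ rows, for $0\le i\le i_0$. By Lemma 2, the rows of $M_{i_0}$ are dependent with probability at most $C\theta^{i_0}+o(1)$.

Fix $i\geq1$ and $w\ge1$. By Lemma 2, except with probability $Cp^w\theta^{p-w-i_0}$, every nonzero vector of $\ker M_i$ has at least $w$ nonzero coordinates among the $p$ coordinates of depth zero. Choose such a vector $f$ as a function of $M_i$.

In these $p$ columns, the next row contains distinct samples that influence no other entry of $M_{i-1}$. By Lemma 3, this row annihilates $f$ with probability at most $1/q+C/\sqrt w$. If it does not, it increases the rank. Thus
$$\mathbb P(\det M=0)\le C\theta^{i_0}+i_0\big(Cp^w\theta^{p-w-i_0}+1/q+C/\sqrt w\big)+o(1).$$
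Choose $i_0$, then $w$, then $p_0$.

If $m\ge p_0$, exchange rows and columns. The state rows of the corners involved are independent with probability $1-o(1)$, by part 3) of Lemma 2. ∎

**Lemma 5.** *Let $m,p$ be constant. Write $M=[M'\ M'']$, where $M''$ comes from experiments with a constant total of $c$ columns. Then*
$$\mathbb P(\det M=0)\le\mathbb P(\ker M'\ne0)+\frac1{q-1}+o(1).$$

**Proof.** Fix $0\ne f\in\mathbb F^c$. Choose an experiment $j$ on which $f$ is nonzero, and let $\tau$ be its last nonzero position there. For a row vector $s$, consider the coefficients of $u_j(\tau),\dots,u_j(\tau+L-1)$ in $sM''f$. They are obtained from the input part of $s$ by an invertible triangular map.

Hence the vectors $s$ for which fewer than $w$ of these coefficients are nonzero lie in at most $N^w$ subspaces of dimension $n+w$. For fixed $w$, Lemma 2 shows that with probability $1-o(1)$ the space $S=\operatorname{leftker}M'$ meets all these subspaces trivially, for every $f$.

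Condition on such an $M'$ with $\ker M'=0$, so that $\dim S=c$. If $M$ is singular, then $S$ annihilates $M''f$ for some $f\neq0$. For a fixed $f$, by (2), this has probability
$$q^{-c}\sum_{s\in S}\mathbb E\chi(sM''f)\le q^{-c}+e^{-4(1-\theta)w/q^2}.$$
Sum over the $(q^c-1)/(q-1)$ lines in $\mathbb F^c$, and let $w\to\infty$. ∎

The remaining case is the main one.

**Proposition 1.** *Let $m,p$ be constant, let $q>m+p$, and let $L$ and all $c_j$ tend to infinity. For every integer $h\ge1$,*
$$\limsup\mathbb P(\det M=0)\le C_1(\theta^h+h/q),$$
*where $C_1$ depends only on $n,m,p,\theta$.*

**Proof of Theorem 3.** Take $p_0$ from Lemma 4. Choose $h$, and then any sufficiently large $q>2p_0$, so that $C_1(\theta^h+h/q)+1/(q-1)\le\varepsilon$ for all $m,p<p_0$.

By Lemma 4 and passage to subsequences, we may assume that $m,p<p_0$ are constant and that each $c_j$ is constant or tends to infinity. Remove the experiments with constant $c_j$ by Lemma 5. Then prolong one remaining experiment with independent uniform samples until the matrix is square again. If this matrix is nonsingular, then $\ker M'=0$. Proposition 1 completes the proof. ∎

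## 5 Exchange of Input Histories in Long Experiments

This section proves Proposition 1. Constants $C$ may now also depend on $m$ and $p$. Put
$$d=m+p,\qquad g=(d+2)(h+1),\qquad k_*=16g .$$
We may assume $mg<q$, since otherwise the claim is trivial. All depths chosen below are bounded independently of $N$. They are therefore eventually smaller than $L$ and every $c_j$.

### 5.1 A Random Walk on Lattices

Let $\mathcal O=\mathbb F[[t]]$ and $\mathcal R=\mathbb F[t^{-1}]$. A *lattice* is a module $\Lambda=\Phi\mathcal R^d$ with $\Phi\in GL_d(\mathbb F((t)))$. We use the Birkhoff–Grothendieck factorization, equivalently the existence of reduced bases (Mahler, 1941). It states that
$$\Lambda=\kappa\operatorname{diag}(t^{e_1},\dots,t^{e_d})\mathcal R^d$$
for some $\kappa\in GL_d(\mathcal O)$ and integers $e_i$. Consequently,
$$\dim(\Lambda\cap t^b\mathcal O^d)=\sum_i(e_i+1-b)_+,\qquad\sum_ie_i=\operatorname{val}\det\Phi.\tag{3}$$
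The *spread* $\max e_i-\min e_i$ is invariant under $GL_d(\mathcal O)$.

For $\ell\ge1$, let $G_\ell=I+t^\ell\mathcal O^{d\times d}$, a normal subgroup of $GL_d(\mathcal O)$. It has the following property:

> (S) If $\ell$ exceeds the spread of $\Lambda$, the only element of $G_\ell$ that fixes $\Lambda$ is $I$.

Indeed, for such an element $\gamma$, the $(i,j)$ entry of $\kappa^{-1}\gamma\kappa-I$ lies in $t^{e_i-e_j}\mathcal R\cap t^\ell\mathcal O=0$.

The plant and the initial states enter through a single lattice. Let $\Lambda_*$ consist of the pairs $(r,f)$ of finite sums
$$r=\sum_{i\ge0}r_it^{-L-1-i},\qquad f_j=\sum_{\tau\ge0}f_{j,\tau}t^{c_j-1-\tau}\quad(1\le j\le p),$$
with $r_i\in\mathbb F^m$ and $f_{j,\tau}\in\mathbb F$, such that
$$\sum_iA^iBr_i=\sum_{j,\tau}f_{j,\tau}A^\tau x_j(0).\tag{4}$$
This is the kernel of an $\mathcal R$-linear map to $\mathbb F^n$, on which $t^{-1}$ acts as $A$. The map is onto by controllability. So $\Lambda_*$ has codimension $n$ in the lattice of all such pairs, and its exponents satisfy $\sum_i(e_i+1)=-mL+N-n=0$.

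Let $\zeta_k\in\mathbb F^{m\times p}$ have $j$th column $u_j(T_j-k)$, or zero if $k>T_j$. Define
$$Z=\sum_{k\ge1}\zeta_kt^{-k},\qquad E(a)=\begin{bmatrix}I_m&a\\0&I_p\end{bmatrix},\qquad\Delta=\begin{bmatrix}tI_m&0\\0&I_p\end{bmatrix}.$$
The lattice at depth $k$ is $\Lambda_k=\Delta^kE\big(\sum_{i>k}\zeta_it^{-i}\big)\Lambda_*$. Its exponents satisfy $\sum_i(e_i+1)=mk$, and
$$\Lambda_{k-l}=\Delta^{-l}E(a)\Lambda_k,\qquad a=\zeta_k+\zeta_{k-1}t+\dots+\zeta_{k-l+1}t^{l-1}.\tag{5}$$
A lattice at depth $k$ is *balanced* if its spread is at most $k/8$.

**Lemma 6.** *For $0\le b\le k$, we have $\Lambda_k\cap t^b\mathcal O^d\cong\ker M[k-b,b]$. For $k\ge k_*$, the lattice $\Lambda_k$ is balanced except with probability $C\theta^{k/16}$.*

**Proof.** The intersection corresponds to the pairs $(r,f)\in\Lambda_*$ with $f\in t^b\mathcal O^p$ and $r+Zf\in t^{b-k}\mathcal O^m$. The coefficients of such an $f$ form a vector on the columns of depth at least $b$.

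For $0\le\alpha<L$, the input rows of depth $\alpha$ send this vector to $[t^{-1-\alpha}]Zf$. This must vanish for $\alpha\ge k-b$. The lower coefficients force
$$r_i=-\sum_j\sum_{\tau>i}f_{j,\tau}u_j(\tau-1-i),$$
and (4) then becomes $\sum_{j,\tau}f_{j,\tau}x_j(\tau)=0$. This proves the isomorphism.

Take $b=\lceil(mk+k/16)/d\rceil\le k$. The corner has $db-mk\ge k/16$ more rows than columns. By Lemma 2, its kernel is zero except with probability $C\theta^{k/16}$. In that case (3) shows that the numbers $b-e_i-1$ are nonnegative. Their sum is $db-mk\le k/16+d\le k/8$. ∎

### 5.2 Exchanging Histories

A lattice at depth $k\geq0$ is *admissible* if it equals $\Lambda_k$ for some values of the samples in $\mathbb F$. For $k\ge k_*$, its *class* is its orbit under $G_{k-g}$. Since
$$\Delta^{-1}E(\zeta)G_\ell E(-\zeta)\Delta\subset G_{\ell-1},$$
two lattices in one class stay in a common class when they receive the same samples.

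Choose an admissible representative $\bar\Lambda$ of each class. For each admissible member $\Lambda$, choose $v=v(\Lambda)\in\mathcal O^{d\times d}$ with
$$\Lambda=(I+t^{k-g}v)\bar\Lambda .$$
Admissible lattices at one depth have bases with equal determinants. So $\det(I+t^{k-g}v)$ is constant, and $\operatorname{tr}v\equiv0\pmod{t^2}$.

Partition $v$ into blocks of sizes $m$ and $p$, and put
$$\pi_a(v)=v_{12}+av_{22}-v_{11}a-av_{21}a .$$
Let $\mathcal Y$ be the space of $m\times p$ matrices whose entries are combinations of $t^{-g},\dots,t^{-1}$. Let $Y_a(v)\in\mathcal Y$ be the part of $t^{-g}\pi_a(v)$ with negative exponents. It is linear in $v$, and depends only on $a$ and $v$ modulo $t^g$.

Replacing $Z$ by $Z+Y$, with $Y\in\mathcal Y$, changes $M$ into $M+H(Y)$. Here $H$ is linear and is supported on the last $mg$ rows. For a lattice $\Lambda$ at depth zero, put
$$\rho_\Lambda(Y)=N-\dim(E(Y)\Lambda\cap\mathcal O^d).$$
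By Lemma 6, $\rho_{\Lambda_0}(Y)=\operatorname{rank}(M+H(Y))$.

**Lemma 7.** *Continue $\Lambda$ and its representative $\bar\Lambda$ from depth $k\geq k_*$ to depth zero with the same polynomial $a$ in (5). The resulting rank functions satisfy*
$$\rho(Y)=\bar\rho\big(Y+Y_a(v(\Lambda))\big)\qquad\text{for all }Y\in\mathcal Y.$$

**Proof.** Adding $Y$ replaces $a$ by $a+t^kY$, which is congruent to $a$ modulo $t^g$. We may therefore take $Y=0$. The final lattices differ by
$$\Delta^{-k}E(a)(I+t^{k-g}v)E(-a)\Delta^k=\begin{bmatrix}I+O(t^{k-g})&t^{-g}\pi_a(v)\\O(t^{2k-g})&I+O(t^{k-g})\end{bmatrix}.$$
As $k\ge2g$, this matrix belongs to $GL_d(\mathcal O)E(Y_a(v))$. The factor in $GL_d(\mathcal O)$ preserves $\mathcal O^d$. ∎

The *type* of $v$ is $(v_{11},v_{21},v_{22})$ modulo $t^2$. We call $v$ *active* if its type is nonzero. The next lemma supplies active differences with a probability that does not depend on the depth.

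**Lemma 8.** *There is $\sigma=\sigma(q,d,\theta)>0$ such that for every $K'\ge k_*$ there is $K>K'+1$, independent of $N$, with the following property. Suppose that the walk from an admissible lattice at depth $K$ is balanced at all depths in $[K',K]$ with probability at least $1/2$. Then for some $k\in(K',K)$, two copies $\Lambda,\Lambda'$ of its position at depth $k$, conditionally independent given their common class, satisfy*
$$\mathbb P\big(v(\Lambda)-v(\Lambda')\text{ is active}\big)\ge\sigma .$$

**Proof.** See Appendix A. ∎

### 5.3 Visibility of an Exchange

Let $\xi$ be a linear functional on $\mathcal Y$. The map $a\mapsto\xi(Y_a(v))$ is a polynomial of degree at most two in $mpg$ scalar samples. We call $v$ *visible to $\xi$* if this polynomial contains a product of two distinct variables, or if some variable occurs in its linear part and not in its quadratic part.

If $v$ is visible and the samples are independent and $\theta$-diffuse, then
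$$\mathbb P\big(\xi(Y_a(v))\ne0\big)\ge(1-\theta)^2/4.\tag{6}$$
In the first case, resample the two variables independently. The mixed second difference is nonzero with probability at least $(1-\theta)^2$, and then one of its four terms is nonzero. In the second case, condition on all other variables.

An active $v$ need not be visible to every functional. We need only the functionals
$$\xi_{s,f}(Y)=sH(Y)f,$$
where $s$ and $f$ are left and right kernel vectors of $M$. Call a subspace of row or column vectors *thin* if it is defined by at least $h$ independent linear conditions on the coordinates of depth at most $h$.

**Lemma 9.** *Let $v$ be active, with $\operatorname{tr}v\equiv0\pmod{t^2}$. There are at most $p+2$ thin subspaces, depending only on $v$, such that $v$ is visible to $\xi_{s,f}$ unless $s$ or $f$ lies in one of them.*

**Proof.** See Appendix B. ∎

**Lemma 10.** *Let $\mathcal F$ be generated by the samples of depth greater than $k_*$. There is an event $\mathcal E$ with $\mathbb P(\mathcal E)\le C\theta^h+o(1)$ such that every thin subspace $S$ satisfies*
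$$\mathbb P(S\cap\ker M\ne0,\ \mathcal E^c\mid\mathcal F)\le C\theta^h .$$
*The same bound holds for the left kernel.*

**Proof.** See Appendix C. ∎

### 5.4 Proof of Proposition 1

*Step 1: independent exchanges.* Fix an integer $W$. Put $K_{W+1}=k_*$. For $i=W,\dots,1$, let $K_i$ be given by Lemma 8 with $K'=K_{i+1}+g$.

Record the samples of depth greater than $K_1$, and set $\Theta_1=\Lambda_{K_1}$. For $i=1,\dots,W$, proceed as follows.

- Call $\Theta_i$ *regular* if it satisfies the hypothesis of Lemma 8, and then let $k_i$ be the depth provided there. Otherwise put $k_i=K_i-1$.
- Run from $\Theta_i$ to depth $k_i$ with the true samples. Let $v_i$ be the matrix $v(\cdot)$ of the lattice reached. Record only its class.
- Replace this lattice by its representative, and run to depth $K_{i+1}$ to obtain $\Theta_{i+1}$. Record all samples used in this part. Let $a_i$ be the polynomial in (5) formed from the first $g$ of these steps.

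Finally, record the samples of depth at most $k_*$ and run to depth zero. Let $\bar\rho$ be the resulting rank function, and let $\mathcal G$ be generated by the whole record. The function $\bar\rho$ is $\mathcal G$-measurable, and Lemma 7 gives
$$\operatorname{rank}(M+H(Y))=\bar\rho(Y+Y_\Sigma),\qquad Y_\Sigma=\sum_{i=1}^WY_{a_i}(v_i).\tag{7}$$

The record fixes every $\Theta_i$ and $k_i$. It then imposes one separate condition on each of $W$ disjoint sets of unrecorded samples. Hence the $v_i$ are independent given $\mathcal G$.

Let $\mathcal L_i$ be the conditional law of the difference of two independent copies of $v_i$. It depends only on $\Theta_i$ and the recorded class at depth $k_i$. In particular, it is $\mathcal F$-measurable and is determined before $a_i$ is drawn.

*Step 2: a subspace of invariance.* Define
$$y(\xi)=\sum_i\mathcal L_i\{v:\xi(Y_{a_i}(v))\ne0\}.$$
Let $\mathcal V\subset\mathcal Y$ be the common kernel of all $\xi$ with $y(\xi)\le\sqrt W$. The function $y$ is subadditive and invariant under nonzero scaling. Since $\dim\mathcal Y=mpg$,
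$$\xi|_{\mathcal V}=0\quad\Longrightarrow\quad y(\xi)\le mpg\sqrt W.\tag{8}$$

For every $\xi$ that does not vanish on $\mathcal V$, inequality (2) gives
$$\big|\mathbb E[\chi(\xi(Y_\Sigma))\mid\mathcal G]\big|\le e^{-4\sqrt W/q^2}.$$
By Fourier inversion, adding an independent uniform element of $\mathcal V$ changes the conditional law of $Y_\Sigma$ by $o_W(1)$ in total variation. Here $o_W(1)$ tends to zero as $W\to\infty$, uniformly in $N$.

The function $\bar\rho$ is the rank of a matrix $\bar M+H(Y)$, whose minors have degree at most $mg$ in $Y$. By the Schwartz–Zippel lemma, on each coset of $\mathcal V$ it attains its maximum outside a fraction $mg/q$ of the coset. So (7) shows that, except with probability $mg/q+o_W(1)$,
$$\operatorname{rank}(M+H(Y))\le\operatorname{rank}M\qquad\text{for all }Y\in\mathcal V.\tag{9}$$

When $M$ is singular, choose nonzero left and right kernel vectors $s,f$, and put $\xi_*=\xi_{s,f}$. We claim that (9) implies $\xi_*|_{\mathcal V}=0$. Choose bases in which $M=\operatorname{diag}(I_R,0)$, with $s$ and $f$ as basis vectors number $R+1$. The leading minor of order $R+1$ of $M+\lambda H(Y)$ has linear coefficient $\xi_*(Y)$. Its degree in $\lambda$ is at most $\operatorname{rank}H(Y)\le mg<q$. For $Y\in\mathcal V$ it vanishes on $\mathbb F$, so it is the zero polynomial, which proves the claim.

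By (8), we conclude that
$$\mathbb P(\det M=0)\le\frac{mg}q+o_W(1)+\mathbb P\big(\det M=0,\ y(\xi_*)\le mpg\sqrt W\big).\tag{10}$$

*Step 3: many exchanges are visible.* Put
$$\mu_i=\mathcal L_i\{v\text{ active}\},\qquad\mu_i(\xi)=\mathcal L_i\{v\text{ active and visible to }\xi\}.$$
The modified walk has the same classes as the true walk, and hence the same spreads. By Lemma 6 and Markov's inequality, all $\Theta_i$ are regular except with probability $C\theta^{k_*/16}\le C\theta^h$.

If $\Theta_i$ is regular, the expectation of $\mu_i$ given the preceding record is at least $\sigma$. Chebyshev's inequality for bounded martingale differences yields
$$\sum_i\mu_i\ge\sigma W/2,\tag{11}$$
except with probability $C\theta^h+o_W(1)$.

Apply the same inequality to the successive draws of $a_i$, using (6). As there are only $q^{mpg}$ functionals, we obtain
$$y(\xi)\ge\frac{(1-\theta)^2}4\sum_i\mu_i(\xi)-W^{2/3}\qquad\text{for all }\xi,\tag{12}$$
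except with probability $o_W(1)$.

Finally, condition on $\mathcal F$, and integrate Lemmas 9 and 10 against each $\mathcal L_i$. This gives
$$\mathbb E\Big[\mathbf 1_{\{\det M=0\}\setminus\mathcal E}\sum_i\big(\mu_i-\mu_i(\xi_*)\big)\,\Big|\,\mathcal F\Big]\le C\theta^h\sum_i\mu_i .$$
By Markov's inequality, outside an event of probability $C\theta^h+o(1)$, singularity implies $\sum_i\mu_i(\xi_*)\ge\frac12\sum_i\mu_i$. Together with (11) and (12), this gives
$$y(\xi_*)\ge\frac{(1-\theta)^2\sigma}{16}W-W^{2/3}>mpg\sqrt W$$
for large $W$. The last term of (10) is therefore at most $C\theta^h+o(1)+o_W(1)$. Let $N\to\infty$, and then $W\to\infty$. ∎

## 6 Illustrative Example

Consider the noise-free batch reactor used by Cao and Wang (2025). It is controllable with $n=4$ and $m=\operatorname{rank}B=2$, so $\nu\le3$. Let the samples be independent fair signs, and let the initial states lie in a fixed finite set.

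Each design below has exactly $2L+4$ columns. By Theorem 2, each satisfies (1) with probability tending to one as $L\to\infty$.

| Experiments | Length of each | Requirement for MCPE of order $L+4$ |
|---|---|---|
| $1$ | $3L+3$ | length $3L+11$ |
| $2$ | $2L+1$ | total length $4L+14$ |
| $L/2+1$, with $L$ even | $L+3$ | cannot be met |

In the last design, the mosaic Hankel matrix of order $L+4$ has no columns at all.

## 7 Conclusion

For long horizons, independent nondegenerate samples from a finite alphabet attain the minimal lengths for collective excitation. For a fixed plant, they also attain the minimal number of columns in the fundamental lemma, under the sharp condition of Theorem 2.

The proof gives no useful value of $N_0$, no uniformity over real plants or initial states, and no bound on condition numbers. It also does not cover deterministic shift-register sequences. Quantitative versions for multiple inputs and experiments would be needed to treat noisy data.

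## Appendix

### A. Proof of Lemma 8

Here $\Lambda_k$ denotes the walk from the given lattice $\Lambda_K$, which is balanced by hypothesis. Let $\Omega_k=G_{k-g+2}\Lambda_k$. Put $l=\lfloor K/4\rfloor$ and $k_0=K-l$.

*The orbit $\Omega_{k_0}$ has small atoms.* Suppose that two polynomials $a,a'$ of degree less than $l$ in (5) give the same orbit. Then $E(a')\Lambda_K=\gamma E(a)\Lambda_K$ for some $\gamma\in G_{K-2l-g+2}\subset G_l$.

The matrix $E(-a')\gamma E(a)$ fixes $\Lambda_K$ and is congruent to $E(a-a')$ modulo $t^l$. If $a$ and $a'$ agree in their first $\lfloor K/8\rfloor+1$ coefficients, property (S) forces $a=a'$. Conditioning on these coefficients shows that every value of $\Omega_{k_0}$ has probability at most $\theta^{K/8-2}$.

*Reconstruction.* Suppose that $\Lambda,\Lambda'$ at depth $k$ lead to the same $\Omega_{k-1}$ under the same sample matrix $\zeta$. With $\ell=k-g$, we then have $\Lambda'=\gamma\Lambda$, where
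$$E(\zeta)\gamma E(-\zeta)\in\Delta G_{\ell+1}\Delta^{-1}.$$
Thus $\gamma=I+t^\ell w$ with $w\in\mathcal O^{d\times d}$ and $\pi_\zeta(w)\equiv0\pmod{t^2}$. In particular, the two classes agree.

If the lattices are balanced, (S) gives $w\equiv v(\Lambda')-v(\Lambda)\pmod{t^2}$. If their types also agree, then $\pi_\zeta(w)\equiv w_{12}$, and so $w\equiv0\pmod{t^2}$. Hence, along a balanced path, $\Omega_{k-1}$ and $\zeta_k$ determine the class at depth $k$. Together with the type, they determine $\Omega_k$.

*Counting.* In each class, mark a type of largest conditional probability. Call a depth $k\in(K',k_0]$ *unusual* if the type of $v(\Lambda_k)$ is not the marked one.

The number of balanced orbits $\Omega_{K'}$ is at most a constant $Q=Q(K',q,d)$. Indeed, the exponents have a fixed sum and bounded spread, and $\kappa$ matters only modulo $t^{K'}$.

Fix $\zeta_{k_0},\dots,\zeta_{K'+1}$, which are independent of $\Omega_{k_0}$. By reconstruction, balanced paths with at most $4\sigma K$ unusual depths account for at most
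$$Q\sum_{i\le4\sigma K}\binom Ki q^{2d^2i}\le Q\,\theta^{-K/16}$$
values of $\Omega_{k_0}$, if $\sigma=\sigma(q,d,\theta)$ is small enough. Such paths have probability at most $Q\theta^{K/16-2}$, which is below $1/4$ for large $K$.

With probability at least $1/4$, there are therefore more than $4\sigma K$ unusual depths. So some depth is unusual with probability at least $\sigma$. Given the class, two independent types agree with probability at most that of the marked type. At this depth they therefore differ with probability at least $\sigma$. ∎

### B. Proof of Lemma 9

Identify $f$ and the input part of $s$ with polynomial column vectors whose coefficients of $t^\alpha$ are the coordinates of depth $\alpha$. With $X=fs^\top$,
$$\xi_{s,f}(Y_a(v))=[t^{g-1}]\operatorname{tr}\big(\pi_a(v)X\big).$$
The conditions $s\equiv0$ and $f\equiv0$ modulo $t^h$ define two thin subspaces. Outside them, $\omega=\operatorname{val}X\le2h-2$. Assume this, and assume that $v$ is not visible.

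For $\beta\ge1$, the product of the variables $[t^0]a_{ij}$ and $[t^\beta]a_{i'j'}$ has coefficient
$$-[t^{g-1-\beta}]\big((v_{21})_{ji'}X_{j'i}+(v_{21})_{j'i}X_{ji'}\big).$$
In odd characteristic, the symmetrized tensor product of two nonzero vectors is nonzero. So the least valuation of the expression in parentheses, over all indices, is $\operatorname{val}v_{21}+\omega$.

As $v$ is not visible, this valuation is at least $g-1$. It follows that $v_{21}\equiv0\pmod{t^2}$, and that the quadratic part involves only $[t^0]a$.

The linear coefficient of $[t^\beta]a_{ij}$ is $[t^{g-1-\beta}](v_{22}X-Xv_{11})_{ji}$. It must vanish for $1\le\beta<g$, so
$$v_{22}X\equiv Xv_{11}\pmod{t^{g-1}}.$$
Divide $f$ and $s$ by powers of $t$ to obtain vectors $\hat f,\hat s$ of valuation zero. Choose $b\in\mathcal O^m$ with $\hat s^\top b=1$, and put $\lambda=\hat s^\top v_{11}b$. Multiplying the last congruence by $b$, and then substituting back, gives
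$$v_{22}\hat f\equiv\lambda\hat f,\qquad\hat s^\top v_{11}\equiv\lambda\hat s^\top\pmod{t^{g-1-\omega}}.\tag{13}$$

Hence $\operatorname{val}\det(\lambda I-v_{22})\ge g-1-\omega\ge p(h+1)$. Extend the valuation to a splitting field of this characteristic polynomial. Then $\lambda$ differs from one of its $p$ roots by an element of valuation at least $h+1$. So $\lambda$ modulo $t^{h+1}$ belongs to a set of at most $p$ values determined by $v$.

For each such value, one of $v_{11}-\lambda I$ and $v_{22}-\lambda I$ is nonzero modulo $t^2$. Otherwise the trace condition and $q>d$ would give $\lambda\equiv0\pmod{t^2}$, and $v$ would not be active. Accordingly, one of the systems
$$(v_{22}-\lambda I)f\equiv0,\qquad s^\top(v_{11}-\lambda I)\equiv0\pmod{t^{h+1}}$$
has rank at least $h$ over $\mathbb F$, and defines a thin subspace. Both systems hold by (13). ∎

### C. Proof of Lemma 10

Put $b=h+1$ and $\alpha=k_*-b\ge(d+1)b$. Let $\mathcal E$ be the event that one of the following occurs:

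- $M[0,b]$ or $M[b,\alpha]$ has dependent columns;
- $M[b,0]$ or $M[\alpha,b]$ has dependent rows.

In each case the other dimension of the corner is larger by at least $h$. Lemma 2 gives $\mathbb P(\mathcal E)\le C\theta^h+o(1)$.

We treat the right kernel. The corner $M[\alpha,b]$ is $\mathcal F$-measurable, so we may assume that its $N-m\alpha$ rows are independent. Outside $\mathcal E$, the last nonzero coordinate of a nonzero kernel vector has depth at most $h$.

As in Lemma 2, the normalized vectors of $S$ with such a last coordinate form affine spaces of distinct dimensions $D<N-h$. Each is invariant under translations in the coordinates of depth at least $b$.

Fix one of these spaces. In the corresponding column, the $m\alpha$ samples with row depth less than $\alpha$ have depth at most $k_*$. They are therefore independent of $\mathcal F$. Condition on all other samples.

By (F), this fixes the equations given by the first $N-m\alpha$ rows. Since $M[\alpha,b]$ has full row rank, they cut out an affine space of dimension $D-N+m\alpha$. By Lemma 1, the remaining $m\alpha$ equations are solvable in it with probability at most $\theta^{N-D}$. Summing over $D$ gives at most $\theta^h/(1-\theta)$.

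The left kernel is treated by the transposed argument, using $M[b,0]$ and $M[b,\alpha]$. ∎
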